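# The limits of robust deep learning from weakly dependent data: minimax rates for every even convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kengne and Wade stated excess risk bounds for deep neural networks with a Lipschitz loss, under weak dependence and a moment of order $r$ on the output. This paper determines the best possible bound for each loss separately. For Hölder targets on the cube and every even convex loss compatible with the moment condition, the minimax excess risk is given, up to logarithms, by an explicit formula in the first and second differences of the loss. It is attained by ReLU networks under strong mixing and under $\psi$-weak dependence. For very smooth targets, the exponent is $1/2$ for the absolute and Huber losses, whatever $r$, and $(r+3)/(r+6)$ for the pseudo-Huber loss. No convex Lipschitz loss in this family reaches the rate $n^{-(r+1)/(r+2)}$, and this barrier is sharp. We also find the worst-case rate of the usual sparse network estimator. For the standard losses it is polynomially suboptimal at every width.

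## 1 Introduction

Fast rates for robust regression are usually proved under a condition that makes the risk curved around the target. Chinot, Lecué and Lerasle [4] assume a local Bernstein condition. Fan, Gu and Zhou [6] study Huber regression by deep neural networks (DNNs) under a bound on the conditional moments of the error. For dependent data, Kengne and Mossa Ockegna [9] obtain the classical nonparametric rate under conditions on the conditional moments or the conditional distribution function. Less is known when only an unconditional moment of the output is bounded.

Consider observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, from a stationary process with values in $[0,1]^d\times\mathbb R$, and a loss $\rho(y-h(x))$. The excess risk of a predictor $h$ is
$$\mathcal E(h)=\mathbb E\big[\rho(Y_0-h(X_0))-\rho(Y_0-h^*(X_0))\big],$$
where the target $h^*$ minimizes the risk. An empirical risk minimizer (ERM) over a class $\mathcal H$ is any measurable choice of
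$$\widehat h_n\in\operatorname*{argmin}_{h\in\mathcal H}\frac1n\sum_{i=1}^n\rho(Y_i-h(X_i)).$$

Kengne and Wade [10] assume that the loss is Lipschitz, that $h^*$ is $s$-Hölder and that $\mathbb E|Y_0|^r\le M$ for some $r>1$. For strong mixing coefficients of order $\exp(-c_0j^\gamma)$, they state that a sparse DNN has expected excess risk of order
$$n^{-\nu s/(s+d)},\qquad \nu=\Big(1-\frac1r\Big)\frac{\gamma}{\gamma+1},\tag{1.1}$$
up to logarithms. Under $\psi$-weak dependence their exponent is below $\min(1/2,s/d)$. Shen, Jiao, Lin and Huang [13] stated the analogue of (1.1) for independent data and $s\le1$. These exponents are the same for all Lipschitz losses.

The closest sharp result that we know is due to Audibert [1]. He found how an unconditional moment changes the optimal rate of aggregation of finitely many predictors, for the losses $|u|^q$ and independent data. The only Lipschitz member of that family is the absolute loss, for which the moment plays no role. Han and Wellner [8] determined the effect of heavy tails on least squares when the errors are independent of the inputs.

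This work establishes the following results.

1. **A formula for the minimax rate** (Theorem 3.1). It holds for even convex losses, with no assumption on the curvature of the risk or the differentiability of the loss. The dependence costs at most logarithms.
2. **A barrier for Lipschitz losses** (Theorem 3.3).
   - The rate is never $O(n^{-(r+1)/(r+2)})$. For smooth enough targets, every smaller exponent is reached by some loss.
   - A loss that is not convex, or has an affine piece with nonzero slope, cannot beat $n^{-1/2}$. In particular, (1.1) does not hold in the stated generality.
3. **The rate of the usual sparse DNN estimator** (Theorem 3.4). The lower bound holds for every choice of the minimizer. For the standard losses, this estimator is not minimax at any width. The minimax rate is attained by a sum of subnetworks in which the larger ones have smaller amplitude.

Section 2 gives the assumptions and the network classes. Section 3 states the bounds, and Section 4 evaluates them for the usual robust losses. The proofs are in Section 5.

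## 2 Notations, assumptions and neural network classes

### 2.1 Notations and assumptions

Fix $d\in\mathbb N$ and $s,\mathcal K,r,M>0$. Values $r\le1$ are allowed, so Cauchy errors are covered. Set
$$w(u)=(1+|u|)^r,\qquad\text{so that}\quad w(u+v)\le w(u)w(v).$$
We write $\mathcal C^{s,\mathcal K}$ for the Hölder ball of smoothness $s$ and radius $\mathcal K$ on $[0,1]^d$, and $\mathcal N(\mathcal H,t)$ for the covering number of $\mathcal H$ in the sup-norm.

**(A1)** The loss $\rho$ is even, nondecreasing on $[0,\infty)$ and not identically zero, with $\rho(0)=0$. For some $\mathcal K_\rho$, we have $|\rho(u+t)-\rho(u)|\le\mathcal K_\rho|t|\,w(u)$ whenever $|t|\le1$.

The last condition holds for all Lipschitz losses, and for the squared loss if $r\ge1$. It makes $R_x(z)=\mathbb E[\rho(Y_0-z)-\rho(Y_0)\mid X_0=x]$ finite when $\mathbb E|Y_0|^r<\infty$. A target is a function such that $h^*(x)$ minimizes $R_x$ for almost every $x$. The excess risk is understood as $\mathbb E[R_{X_0}(h(X_0))-R_{X_0}(h^*(X_0))]$.

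**(A2)** $\mathbb E|Y_0|^r\le M$, and there is a target $h^*\in\mathcal C^{s,\mathcal K}$.

**(A3)** The process is stationary and satisfies one of the following conditions.

- *Strong mixing:* $\alpha(j)\le\overline\alpha\exp(-c_0j^\gamma)$ for all $j\ge1$, where $\overline\alpha,c_0,\gamma>0$.
- *$\psi$-weak dependence* [5]: for indices $i_1\le\dots\le i_k<i_k+j\le i_1'\le\dots\le i_l'$, and functions $g_1,g_2$ that are bounded by $1$ and $1$-Lipschitz for the $\ell_1$ norm,
$$\big|\mathrm{Cov}\big(g_1(Z_{i_1},\dots,Z_{i_k}),g_2(Z_{i'_1},\dots,Z_{i'_l})\big)\big|\le(k+l+kl)\,\epsilon(j),$$
where $\sum_{j\ge1}(j+1)^i\epsilon(j)\le L_1L_2^i(i!)^\mu$ for all $i\ge0$.

The second condition covers the four forms of weak dependence used in [10]. Let $\mathcal P$ be the set of processes satisfying (A2) and (A3) with fixed constants. The minimax excess risk is
$$\mathcal R_n=\inf_{\widetilde h_n}\sup_{\mathcal P}\mathbb E\,\mathcal E(\widetilde h_n),$$
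where the infimum is over all estimators.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\rho$ and the fixed parameters. All statements hold for $n$ larger than such a constant, and $\asymp$ means equality up to such constants.

### 2.2 Feedforward neural networks

Let $\mathcal H(L,N,B,F,S)$ be the class of ReLU networks with depth at most $L$, width at most $N$, parameters bounded by $B$, sup-norm on $[0,1]^d$ at most $F$, and at most $S$ nonzero parameters. For $B\ge1$, their Lipschitz constants are at most $d(NB)^{L+1}$.

We use two published results.

- *Entropy* [11, Proposition 1]. For $0<t\le1$,
$$\log\mathcal N\big(\mathcal H(L,N,B,F,S),t\big)\le2L(S+1)\log\big(t^{-1}L(N+1)(B\vee1)\big).\tag{2.1}$$
- *Approximation* [12, Theorem 5]. For $0<t\le1$, every element of $\mathcal C^{s,\mathcal K}$ is within $t$, in sup-norm, of a ReLU network with depth at most $C\log(2/t)$, width at most $Ct^{-d/s}$, parameters bounded by $1$, and at most $Ct^{-d/s}\log(2/t)$ nonzero parameters.

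Define the *graded* class
$$\mathcal G_J=\Big\{\sum_{j=0}^Jh_j:\ h_j\in\mathcal H\big(C_1(j+1),\,C_12^{jd/s},\,C_1,\,C_12^{-j},\,C_1(j+1)2^{jd/s}\big)\Big\}.$$
Its elements are ReLU networks bounded by $2C_1$. Let $f_j$ approximate $h^*$ to accuracy $2^{-j}$, and take $h_0=f_0$ and $h_j=f_j-f_{j-1}$. This shows that, for a large enough constant $C_1$,
$$\inf_{h\in\mathcal G_J}\|h-h^*\|_\infty\le2^{-J}\qquad\text{for all }h^*\in\mathcal C^{s,\mathcal K}.\tag{2.2}$$

To cover $\mathcal G_J$ at scale $t$, discard the last blocks, as many as have total amplitude at most $t/2$. Apply (2.1) at scale $t/(2J+2)$ to the others. For $J\le C\log n$ and $c/n\le t\le1$, this gives
$$\log\mathcal N(\mathcal G_J,t)\le C(t\vee2^{-J})^{-d/s}\log^3n.\tag{2.3}$$

## 3 Minimax bounds for the excess risk

For $u\in\mathbb R$ and $t\ge0$, consider the first and second differences of the loss,
$$a(u,t)=|\rho(u+t)-\rho(u-t)|,\qquad\kappa(u,t)=\rho(u+t)+\rho(u-t)-2\rho(u).$$
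For convex $\rho$ and $\lambda>0$, set
$$A(t)=\sup_{u\ge0}\frac{\kappa(u,t)}{w(u)},\qquad V(t,\lambda)=\sup_{u\ge0}\min\Big\{\frac{\lambda\,a(u,t)^2}{\kappa(u,t)},\ a(u,t)\sqrt{\frac{\lambda}{w(u)}},\ \frac{a(u,t)}{w(u)}\Big\},\tag{3.1}$$
where a ratio with zero denominator is $+\infty$. Finally, let
$$\Phi(t,\lambda)=\min\{A(t),V(t,\lambda)\},\qquad\varepsilon_n=\sup_{0<t\le1}\Phi\Big(t,\frac{t^{-d/s}}{n}\Big).$$

**Theorem 3.1.** *Let $\rho$ be convex and satisfy (A1). Let $J$ be the largest integer $j\ge0$ with $A(2^{-j})>\varepsilon_n$, or $J=0$ if there is none. Then every ERM $\widehat h_n$ over $\mathcal G_J$ satisfies*
$$c\,\varepsilon_n\le\mathcal R_n\le\sup_{\mathcal P}\mathbb E\,\mathcal E(\widehat h_n)\le C\varepsilon_n\log^Cn.$$
*The lower bound already holds for i.i.d. observations.*

**Remark 3.2.** The formula can be read as follows. At amplitude $t$, the Hölder ball has about $t^{-d/s}$ free coordinates, and $\lambda$ is their number per observation. An error of size $t$ costs at most a multiple of $A(t)$.

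Now suppose that the output equals $\pm u$ on an event of probability $p$, with a sign bias $\eta$. Mistaking the direction of the bias costs about $p\eta a$. There are three constraints:

- the moment condition requires $pw\lesssim1$;
- the bias is undetectable if $p\eta^2\lesssim\lambda$;
- the bias overcomes the curvature if $\kappa/a\lesssim\eta\le1$.

Maximizing $p\eta a$ under these constraints gives the three terms of $V$. For a Lipschitz loss, the moment therefore matters by limiting how often the output falls where $\rho$ is nearly affine.

The next theorem does not assume convexity.

**Theorem 3.3.** *Let $\rho$ be Lipschitz and satisfy (A1). If $\rho$ is not convex, assume that $\mathcal K$ exceeds a constant depending on $\rho$ and $d$.*

1. *We have $n^{(r+1)/(r+2)}\mathcal R_n\to\infty$.*
2. *If $\rho$ is not convex, or is affine with nonzero slope on some interval, then $\mathcal R_n\ge cn^{-1/2}$.*
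3. *If $s\ge d/2$, then $\mathcal R_n\le Cn^{-1/2}\log^Cn$.*

*Conversely, if $s\ge(r+1)d/2$ and $\delta>0$, there is a convex Lipschitz loss satisfying (A1) for which $\mathcal R_n=O(n^{-(r+1)/(r+2)+\delta})$.*

We now turn to the estimator of [10], which uses a single amplitude bound $F$. Set $\varphi(\lambda)=\sup_{0<t\le1}\Phi(t,\lambda)$.

**Theorem 3.4.** *Let $\rho$ be convex and satisfy (A1). Fix $F\ge\mathcal K+1$ and $C_0\ge1$, and assume*
$$3\le N\le n,\quad1\le L\le C_0\log n,\quad N\le S\le C_0N\log n,\quad N\vee4F\le B\le n^{C_0}.$$
*Every ERM $\widehat h_n$ over $\mathcal H(L,N,B,F,S)$ satisfies, already for i.i.d. observations,*
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\widehat h_n)\ge c\,\varphi(N/n)+c\,A(N^{-s/d})\log^{-C}n.$$
*If moreover $L\ge C_2\log N$ and $S\ge C_2N\log N$, for a suitable $C_2=C_2(s,d,\mathcal K)$, then*
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\widehat h_n)\le C\varphi(N/n)\log^Cn+CA(N^{-s/d}).$$

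**Remark 3.5.** The lower bounds use discrete inputs and errors whose law depends on the input. Both are allowed by the general theorems of [10]. Additional assumptions on the conditional law, as in [9], can give faster rates. The powers of $\log n$ are not optimized.

## 4 Robust nonparametric regression

We say that a sequence has *exponent* $e$ if it lies between $cn^{-e}\log^{-C}n$ and $Cn^{-e}\log^Cn$.

**Corollary 4.1.** *The exponents are as follows.*

| Loss | $\theta$ | Minimax exponent | Exponent in Theorem 3.4 for the best $N$ |
|---|---|---|---|
| absolute | $\frac12$ | $\min\{\frac12,\frac sd\}$ | $\frac{s}{2s+d}$ |
| Huber, $\log\cosh$ | $\frac12$ | $\min\{\theta,\frac{2s}{2s+d}\}$ | $\frac{2s\theta}{2s+d\theta}$ |
| $\rho''(u)\asymp(1+\lvert u\rvert)^{-b}$, $b>1$ | $\frac{r+b}{r+2b}$ | $\min\{\theta,\frac{2s}{2s+d}\}$ | $\frac{2s\theta}{2s+d\theta}$ |
| squared, $r\ge2$ | $\frac r{r+2}$ | $\min\{\theta,\frac{2s}{2s+d}\}$ | $\frac{2s\theta}{2s+d\theta}$ |

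*In every row, the last exponent is strictly smaller than the minimax exponent.*

The third row contains the pseudo-Huber loss $\sqrt{1+u^2}-1$, with $b=3$, and the Fair loss $|u|-\log(1+|u|)$, with $b=2$. Thus the Huber loss and its usual smooth substitute have different minimax exponents as soon as $s>d/2$. By Theorem 3.3, the Tukey and Cauchy losses have exponent $1/2$ when $s\ge d/2$ and $\mathcal K$ is large enough.

Two entries are familiar for independent data. The exponent $r/(r+2)$ is Audibert's aggregation exponent [1], and the upper bound in the first row follows from classical chaining.

### Application to the bound of Kengne and Wade

Take the absolute or Huber loss, the ReLU activation and a fixed $F$. The architecture of [10, Theorem 3.1] has $N\asymp n^{\nu d/(s+d)}$ and falls under Theorem 3.4. Its worst-case risk is therefore at least $c\sqrt{N/n}$.

Comparing the two bounds of Theorem 3.4 with (1.1), we find that this estimator attains (1.1), up to logarithms, exactly when
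$$\nu\le\frac{s+d}{2s+d}.$$
If $\nu s/(s+d)>1/2$, no estimator attains (1.1). For example, $d=1$, $s=9$, $r=10$ and $\gamma=9$ give the exponent $0.729$ in (1.1), while the minimax exponent is $1/2$. The counterexamples are i.i.d., a case explicitly included in [10, Remark 3.2].

The step of the proof in [10] that fails is a variance bound. It replaces $\mathbb E|g|$ by $\mathbb Eg$ for a loss difference $g$ that changes sign.

In the other direction, (3.1) gives $\varepsilon_n\le Cn^{-\min(1/2,s/d)}$ for every convex Lipschitz loss satisfying (A1). On the cube, this improves the $\psi$-weak dependence bound of [10] by a power of $n$, for all $r$ and $\mu$.

## 5 Proofs of the main results

### 5.1 Auxiliary results

We first record some facts about a convex loss $\rho$. Its second derivative $\rho''$ is a nonzero measure, and
$$\kappa(u,t)=\int(t-|y-u|)_+\,\rho''(dy).\tag{5.1}$$
Hence $\kappa(u,t)$ is nondecreasing with respect to inclusion of the interval $[u-t,u+t]$, and $A$ is positive and nondecreasing. Both $a$ and $\kappa$ are even in $u$. For $u\ge0$, the function $a$ is nondecreasing in each variable, and $\kappa(u,t)\le a(u,t)$ if $u\ge t$.

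The slopes of the two chords joining $u\ge0$ to $u\pm t$ are $(a\pm\kappa)/(2t)$. By monotonicity of chord slopes, for $0\le\tau\le1$,
$$\kappa(u,\tau t)\le\tau\kappa(u,t),\qquad a(u,\tau t)\ge\tau\big(a(u,t)-\kappa(u,t)\big).\tag{5.2}$$
We also have
$$\kappa(u,2t)=\kappa(u-t,t)+2\kappa(u,t)+\kappa(u+t,t),\qquad a(u,2t)\le2a(u+t,t).$$
Together with (A1), these give, for $t\le2$,
$$A(t)\le Ct,\qquad A(2t)\le CA(t),\qquad\Phi(2t,\lambda)\le C\Phi(t,\lambda).\tag{5.3}$$
Finally, $\Phi(t,\lambda)$ is nondecreasing in $\lambda$, and $\Phi(t,\lambda)/\lambda$ is nonincreasing. In particular, $\Phi(1,1/n)\ge c/n$.

The first lemma constructs the least favourable noise. Placing large two-valued outputs on a rare event is an idea used in [1]. Here we add a second component, placed where the loss is most curved. It keeps the minimizer within $t$ of the origin, as the smoothness constraint requires.

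**Lemma 5.1.** *Let $\rho$ be convex, $0<t\le1$ and $\lambda>0$. There exist*

- *a point $u>0$ at which $\rho'(u)$ exists and is positive,*
- *numbers $p>0$ and $\eta\in(0,1/2]$ with $p\eta^2\le\lambda$,*
- *a finite, symmetric, absolutely continuous measure $W$,*

*such that the measures*
$$Q_\omega=\frac p2\big[(1+\omega\eta)\delta_u+(1-\omega\eta)\delta_{-u}\big]+W,\qquad\omega\in\{-1,0,1\},$$
*satisfy $\int w\,dQ_\omega\le\min(1,M)/2$. Moreover, $R(z)=\int[\rho(y-z)-\rho(y)]\,Q_1(dy)$ has a minimizer $z^*\in(0,t)$, and*
$$R(z)-R(z^*)\ge c\,\Phi(t,\lambda)\qquad\text{for all }z\le0.\tag{5.4}$$

*Proof.* **Step 1: Choosing the atoms.** Let $v(u)$ be the minimum in (3.1). It is continuous wherever $a(u,t)>0$. We can therefore choose $u_0>0$ with $v(u_0)>V(t,\lambda)/2$, such that $\rho$ is differentiable at every $u_k=u_0+kt$.

Write $a_k=a(u_k,t)$ and $\kappa_k=\kappa(u_k,t)$. We have $a_{k+1}-a_k=\kappa_k+\kappa_{k+1}$, so $\kappa_k>a_k/8$ implies $a_{k+1}\ge9a_k/8$. On the other hand,
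$$a_k\le Cw(u_k),\qquad w(u_k)\le(1+k)^rw(u_0).$$
Hence there is a first $k$ with $\kappa_k\le a_k/8$.

If $k\ge1$, then $a_k^2/\kappa_k\ge8a_0\ge a_0^2/\kappa_0$. Passing from $u_0$ to $u_k$ multiplies the other two terms of (3.1) by at least $(9/8)^k(1+k)^{-r}\ge c$. So, in all cases, $u=u_k$ satisfies
$$v(u)\ge cV(t,\lambda),\qquad\kappa\le a/8,\qquad\rho'(u)\ge\frac{a-\kappa}{2t}>0,$$
where $a=a(u,t)$ and $\kappa=\kappa(u,t)$. With $w=w(u)$, set
$$\eta=\min\Big\{\frac12,\ \max\Big(\frac{4\kappa}a,\sqrt{\lambda w}\Big)\Big\},\qquad p_0=\min\Big\{\frac\lambda{\eta^2},\frac1w\Big\}.$$
Then $\kappa\le\eta a/4$, and for a constant $c_1>0$,
$$p_0\eta a=\min\{\lambda a/\eta,\ \eta a/w\}\ge v(u)/4\ge c_1\Phi(t,\lambda).$$
For a constant $\zeta\in(0,1]$ to be chosen, let $G=\zeta c_1\Phi(t,\lambda)$ and $p=G/(\eta a)\le\zeta p_0$. We obtain
$$p\eta^2\le\lambda,\qquad pw\le\zeta,\qquad p\eta a=G,\qquad p\kappa\le G/4.\tag{5.5}$$

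**Step 2: Choosing $W$.** Take $y_0$ with $\kappa(y_0,t)\ge A(t)w(y_0)/2$. Let $W_0$ be the law of a uniform variable on $[y_0-2t,y_0+2t]$ multiplied by an independent fair sign. Set
$$W=\frac{16G}{A(t)w(y_0)}W_0.$$
By (5.1) and Fubini's theorem, for $0\le z\le t$,
$$\frac{z^2}{4t}\rho''([y_0-t,y_0+t])\le\int\kappa(y,z)W_0(dy)\le\frac{z^2}{4t}\rho''([y_0-3t,y_0+3t]).$$
The mass on the left is at least $\kappa(y_0,t)/t$. The mass on the right is at most $\kappa(y_0,4t)/t\le CA(t)w(y_0)/t$. Thus
$$2G\,\frac{z^2}{t^2}\le\int\kappa(y,z)W(dy)\le CG\,\frac{z^2}{t^2}.\tag{5.6}$$
Also $\int w\,dQ_\omega\le\zeta+16\cdot3^rG/A(t)\le C\zeta$. We fix $\zeta$ so that this is at most $\min(1,M)/2$.

**Step 3: Locating the minimizer.** For $z\ge0$,
$$2R(\pm z)=p\,\kappa(u,z)+\int\kappa(y,z)W(dy)\mp p\eta\,a(u,z).\tag{5.7}$$
So $R\ge0$ on $(-\infty,0]$. By (5.5) and (5.6), $2R(t)\ge G>0$. Using also (5.2),
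$$2R(\tau t)\le\tfrac14\tau G+C\tau^2G-\tfrac34\tau G\le-cG$$
for a small constant $\tau$. Since $R$ is convex, it attains its minimum in $(0,t)$, and (5.4) follows. ∎

The next lemma removes the dependence. Discretizing in order to couple strongly mixing variables goes back to Bradley [3]. Random rounding lets us treat both cases of (A3) together.

**Lemma 5.2.** *Assume (A2) and (A3), and let $\sigma=\exp(-C_3\log^2n)$ for a fixed $C_3$. There is an integer $q\le C\log^Cn$ with the following property. For each $k\le n$, the variables $Z_q,\dots,Z_{kq}$ can be coupled with independent copies $Z'_1,\dots,Z'_k$ of $Z_0$ so that*
$$\mathbb P\Big(\max_j\|Z_{jq}-Z_j'\|_\infty>2\sigma\Big)\le Cn^{-2}.$$

*Proof.* Clip each output to $[-n^{3/r},n^{3/r}]$. This changes the sample with probability at most $Mn^{-2}$. Next replace each coordinate $y$ by $\sigma\lfloor y/\sigma+U\rfloor$, using independent uniform variables $U$ on $[0,1]$. The resulting variables $\overline Z_1,\dots,\overline Z_k$ take at most $D=\exp(C\log^2n)$ values each.

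Consider an event $E$ determined by $\overline Z_1,\dots,\overline Z_{j-1}$, and a possible value $e$ of $\overline Z_j$. Given the original process, $E$ and $\{\overline Z_j=e\}$ are independent. Their conditional probabilities are $C/\sigma$-Lipschitz functions of $(Z_q,\dots,Z_{(j-1)q})$ and of $Z_{jq}$, respectively. Hence
$$\big|\mathbb P(E,\overline Z_j=e)-\mathbb P(E)\mathbb P(\overline Z_j=e)\big|\le\delta_q,$$
where $\delta_q=4\alpha(q)$ or $\delta_q=Cn\sigma^{-2}\epsilon(q)$, according to the case of (A3). Sum over $e$ and telescope over $j$. The law of $(\overline Z_1,\dots,\overline Z_k)$ is then within $nD\delta_q$ of the product of its marginals, in total variation.

In the second case of (A3), $\epsilon(q)\le L_1(L_2i^\mu/q)^i\le L_13^{-i}$ as soon as $q\ge3L_2i^\mu$. So in both cases some $q\le C\log^Cn$ gives $nD\delta_q\le n^{-2}$.

Clip and round an i.i.d. sample in the same way. Couple the two rounded samples maximally, and extend this coupling to the original variables through their conditional laws. ∎

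We now prove an oracle inequality. Bounding a variance by midpoint convexity is a classical device; see [2]. We apply it at every level of a chaining argument. For this purpose, the chain is forced to stay between $h^*$ and $h$.

Set $\overline\kappa=\kappa$ if $\rho$ is convex, and $\overline\kappa=0$ otherwise.

**Proposition 5.3.** *Assume (A1)–(A3). Let $c/n\le\varepsilon\le1$, and let $m:(0,1]\to[1,\infty)$ be nonincreasing. Let $\mathcal H$ be a class of functions bounded by $C$, with Lipschitz constants at most $\exp(C\log^2n)$.*

*For every $t\in[\varepsilon/2,1]$, suppose that $\log\mathcal N(\mathcal H,t)\le Cm(t)\log^3n$. Suppose also that, for all $u\in\mathbb R$ and $0\le z\le t$, either $a(u,z)\le C\varepsilon w(u)$ or*
$$\frac{m(t)}na(u,z)\le C\varepsilon\quad\text{and}\quad\frac{m(t)}na(u,z)^2\le C\varepsilon\big(\overline\kappa(u,z)+\varepsilon w(u)\big).\tag{5.8}$$
*Then every ERM over $\mathcal H$ satisfies*
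$$\mathbb E\,\mathcal E(\widehat h_n)\le3\inf_{h\in\mathcal H}\mathcal E(h)+C\varepsilon\log^Cn.$$

*Proof.* Let $P$ be the law of $Z_0$. For $h\in\mathcal H$, write
$$\xi=Y-h^*(X),\qquad\Delta=(h-h^*)(X),\qquad g_h=\rho(\xi-\Delta)-\rho(\xi).$$

**Step 1: The chain.** Let $t_l=2^{-l}$ for $0\le l\le I$, where $I$ is the first index with $t_I\le\varepsilon$. Let $\pi_lh$ be a point of a minimal $t_l$-net within distance $t_l$ of $h$. Define $\Delta_{-1}=0$ and
$$\Delta_l=\operatorname{sign}(\pi_lh-h^*)\,\big(|\pi_lh-h^*|-t_l\big)_+,$$
evaluated at $X$. Then $\Delta_l$ lies between $0$ and $\Delta$, and $|\Delta_l-\Delta|\le2t_l$.

Set $g_l=\rho(\xi-\Delta_l)-\rho(\xi-\Delta_{l-1})$ and $\widetilde g_l=g_l\mathbf 1\{|g_l|>C_4\varepsilon w(Y)\}$, for a large constant $C_4$. By (A1),
$$\Big|g_h-\sum_{l=0}^I\widetilde g_l\Big|\le C\varepsilon\,w(Y)\log n.\tag{5.9}$$

**Step 2: Bounding the links.** Cut the interval between $\xi-\Delta_{l-1}$ and $\xi-\Delta_l$ into a bounded number of pieces of half-length $z\le t_l$. One of them, with centre $u$, satisfies $|g_l|\le Ca(u,z)$. Moreover $w(u)\le Cw(Y)$. If $C_4$ is large and $\widetilde g_l\ne0$, then (5.8) must hold for this piece.

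The piece lies between $\xi$ and $\xi-\Delta$, so $\overline\kappa(u,z)\le\overline\kappa(\xi-\Delta/2,|\Delta|/2)$. For a convex loss,
$$P\kappa(\xi-\Delta/2,|\Delta|/2)=\mathcal E(h)-2\,\mathcal E\Big(\frac{h+h^*}2\Big)\le\mathcal E(h).$$
Therefore, whether or not $\rho$ is convex,
$$\frac{m(t_l)}n\|\widetilde g_l\|_\infty\le C\varepsilon,\qquad\frac{m(t_l)}nP\widetilde g_l^{\,2}\le C\varepsilon\big(\mathcal E(h)+\varepsilon\big).\tag{5.10}$$

**Step 3: Independent samples.** Let $P_k$ be the empirical measure of $k\ge cn\log^{-C}n$ independent copies of $Z_0$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
$$|(P_k-P)g|\le\sqrt{2yPg^2/k}+2y\|g\|_\infty/k.$$
The function $\widetilde g_l$ depends on $h$ only through at most two net points. So it has at most $\exp(Cm(t_l)\log^3n)$ possible values as $h$ varies. By a union bound and (5.10), with probability at least $1-n^{-2}$, for all $l$ and $h$,
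$$|(P_k-P)\widetilde g_l|\le C\big(\sqrt{\varepsilon\,\mathcal E(h)}+\varepsilon\big)\log^Cn.$$
Sum over $l$, and use (5.9) and $w\ge1$. On the same event,
$$|P_kg_h-\mathcal E(h)|\le\tfrac12\mathcal E(h)+C\varepsilon(\log n)^C\,P_kw(Y)\qquad\text{for all }h\in\mathcal H.\tag{5.11}$$

**Step 4: Dependent samples.** Take $C_3$ in Lemma 5.2 so large that moving an observation by $2\sigma$ changes every $g_h$ by at most $w(Y)/n$. This is possible by (A1), the Lipschitz bound on $\mathcal H$ and the Hölder continuity of $h^*$.

Split the sample into its $q$ residue classes modulo $q$. By Lemma 5.2, (5.11) holds for all these classes, with larger constants, outside an event of probability at most $Cqn^{-2}\le C\varepsilon$. By averaging, it then holds for the empirical measure $P_n$ of the whole sample.

Since $P_ng_{\widehat h_n}\le P_ng_h$, we obtain
$$\mathcal E(\widehat h_n)\le3\,\mathcal E(h)+C\varepsilon(\log n)^C\,P_nw(Y)\qquad\text{for all }h\in\mathcal H.$$
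On the exceptional event, $\mathcal E(\widehat h_n)\le C$. Taking expectations completes the proof. ∎

The last lemma connects condition (5.8) with $\Phi$.

**Lemma 5.4.** *Let $\rho$ be convex and $m_0:(0,1]\to[1,\infty)$ be nonincreasing. Suppose that $\varepsilon=\sup_{0<t\le1}\Phi(t,m_0(t)/n)$ is smaller than $A(1)$. Let $t_*$ be the smallest number of the form $2^{-j}$ with $A(t_*)>\varepsilon$.*

*Then $\varepsilon\ge c/n$, $t_*\ge c\varepsilon$ and $A(t_*)\le C\varepsilon$. Moreover, the alternative in Proposition 5.3 holds with $m(t)=m_0(t\vee t_*)$.*

*Proof.* The first three claims follow from $\Phi(1,1/n)\ge c/n$ and (5.3). For the last one, we may take $u\ge0$.

Let $t_*\le z\le1$ and $\lambda=m_0(z)/n$. Since $A(z)>\varepsilon$, we have $V(z,\lambda)\le\varepsilon$. So whenever $a(u,z)>\varepsilon w(u)$, one of the first two terms in (3.1) is at most $\varepsilon$, and
$$\lambda a(u,z)^2\le\varepsilon\big(\kappa(u,z)+\varepsilon w(u)\big).$$
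If in addition $u\ge z$, then $\kappa\le a$ gives $\lambda a(u,z)\le2\varepsilon$. If $u<z$ and $a(u,z)>2^r\varepsilon w(u)$, then $a(z,z)>\varepsilon w(z)$, so $\lambda a(u,z)\le\lambda a(z,z)\le2\varepsilon$. Since $m(t)\le m_0(z)$ for $t\ge z$, the alternative holds for $z\ge t_*$.

For $z<t_*$, apply the result at $t_*$, and use $a(u,z)\le a(u,t_*)$ and $\kappa(u,t_*)\le C\varepsilon w(u)$. ∎

### 5.2 Proof of Theorem 3.1

**Step 1: The lower bound.** We use Assouad's method; see [14, Chapter 2]. There is a constant $c_2\in(0,1]$ such that, for every $m\ge1$, one can choose distinct points $x_0,\dots,x_m$ at which any values bounded by $c_2m^{-s/d}$ are interpolated by an element of $\mathcal C^{s,\mathcal K}$. It suffices to use smooth bumps with disjoint supports on a grid of mesh of order $m^{-1/d}$.

Let $t\le c_2m^{-s/d}$, take the measures of Lemma 5.1, and suppose that $p\eta^2\le m/n$. For $\omega\in\{-1,1\}^m$, consider i.i.d. observations with law
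$$P_\omega=\frac1m\sum_{j=1}^m\delta_{x_j}\otimes Q_{\omega_j}+\big(1-Q_0(\mathbb R)\big)\delta_{(x_0,0)}.$$
This law satisfies (A2), with a target equal to $\omega_jz^*$ at $x_j$ and to $0$ at $x_0$. By (5.4) and symmetry, its excess risk satisfies
$$\mathcal E(h)\ge\frac{c\,\Phi(t,\lambda)}m\sum_{j=1}^m\mathbf 1\{\omega_jh(x_j)\le0\}.$$

If $\omega$ and $\omega'$ differ in one coordinate, the Hellinger affinity of $P_\omega$ and $P_{\omega'}$ is
$$1-\frac pm\big(1-\sqrt{1-\eta^2}\big)\ge1-\frac1n.$$
The affinity of the $n$-fold products is thus at least $1/4$. By Le Cam's inequality, the two error probabilities of any test between them sum to at least $1/32$. Averaging over $\omega$ gives
$$\mathcal R_n\ge c\,\Phi(t,\lambda)\qquad\text{if }t\le c_2m^{-s/d}\text{ and }p\eta^2\le m/n.\tag{5.12}$$

Now let $t\in(0,1]$ be arbitrary, and set $m=\lceil t^{-d/s}\rceil$ and $\lambda=m/n$. For a constant integer $k$, we have $2^{-k}t\le c_2m^{-s/d}$. By (5.12) and (5.3),
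$$\mathcal R_n\ge c\,\Phi(2^{-k}t,m/n)\ge c\,\Phi(t,t^{-d/s}/n).$$
Taking the supremum over $t$ yields $\mathcal R_n\ge c\varepsilon_n$.

**Step 2: The approximation error.** If $\|h-h^*\|_\infty\le t\le1$, then
$$\mathcal E(h)\le\mathcal E(h)+\mathcal E(2h^*-h)\le\mathbb E\,\kappa(Y_0-h^*(X_0),t)\le CA(t).\tag{5.13}$$

**Step 3: The upper bound.** If $\varepsilon_n\ge\min(1,A(1))$, the claim holds because the excess risk is bounded on $\mathcal G_J$.

Otherwise, apply Lemma 5.4 with $m_0(t)=t^{-d/s}$. Then $t_*=2^{-J}$ and $J\le C\log n$. The elements of $\mathcal G_J$ have Lipschitz constants at most $\exp(C\log^2n)$, and (2.3) is the required entropy bound. Proposition 5.3, (2.2) and (5.13) give
$$\mathbb E\,\mathcal E(\widehat h_n)\le CA(2^{-J})+C\varepsilon_n\log^Cn\le C\varepsilon_n\log^Cn.\qquad∎$$

### 5.3 Proof of Theorem 3.3

**Step 1: The barrier for convex losses.** Since $\rho$ is Lipschitz, the measure $\rho''$ is finite. By (5.1),
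$$\int_T^{2T}\kappa(u,1)\,du\le\rho''([T-1,\infty))\longrightarrow0\qquad(T\to\infty).$$
So there is $u\in[T,2T]$ with $\kappa(u,1)=o(1/T)$. Also $a(u,1)\ge c$ for large $T$.

Fix $\zeta>0$, and take $T=\zeta n^{1/(r+2)}$, $t=1$ and $\lambda=1/n$. Multiply the three terms of (3.1) by $n^{(r+1)/(r+2)}$. The first and third tend to infinity. The second is eventually at least $c\zeta^{-r/2}$, with $c$ independent of $\zeta$. Since $A(1)>0$, Theorem 3.1 gives
$$\liminf_n n^{(r+1)/(r+2)}\mathcal R_n\ge c\zeta^{-r/2}.$$
Letting $\zeta\to0$ proves the first assertion for convex losses.

**Step 2: The lower bound $n^{-1/2}$.** If $\rho$ is convex and has an affine piece with nonzero slope, then $\kappa(u,t)=0<a(u,t)$ for some fixed $u$ and $t\le1$. Hence $\varepsilon_n\ge cn^{-1/2}$.

If $\rho$ is not convex, we use a symmetric law with two risk minimizers, a phenomenon studied by Freedman and Diaconis [7]. A continuous function that is not convex is not midpoint convex. So $\kappa(u,\cdot)$ takes a negative value for some $u>0$. This function is nondecreasing on $[u,\infty)$, so it attains its negative minimum at some $z_0\in(0,u]$. It follows that $\rho(u-z_0)<\rho(u)\le\rho(u+z_0)$, and thus $a(u,z_0)>0$.

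Define $Q_{\pm1}$ and $R$ as in Lemma 5.1, with $W=0$, $p=\min(1,M)/w(u)$ and $\eta=n^{-1/2}$. By monotonicity of $\rho$, the function $R$ has a minimizer $z^*\in[-u,u]$. Identity (5.7) still holds, and it gives
$$R(z)-R(z^*)\ge R(z)-R(z_0)\ge p\eta\,a(u,z_0)/2\qquad\text{for }z\le0.$$
Take $x_0=0$ and $x_1=(1,0,\dots,0)$. The linear targets $x\mapsto\pm z^*x^{(1)}$ belong to $\mathcal C^{s,\mathcal K}$ when $\mathcal K$ is large enough. The testing argument leading to (5.12), with $m=1$, gives $\mathcal R_n\ge cn^{-1/2}$. Since $(r+1)/(r+2)>1/2$, this also completes the proof of the first assertion.

**Step 3: The upper bounds.** Let $s\ge d/2$. Take $\varepsilon=n^{-1/2}$, $m(t)=t^{-2}$ and $\mathcal H=\mathcal G_J$ with $2^{-J}\asymp\varepsilon$. The bound $a(u,z)\le Ct$ for $z\le t$ implies (5.8) for $t\ge\varepsilon/2$. By (2.2), the approximation error is at most $C\varepsilon$. The third assertion now follows from (2.3) and Proposition 5.3.

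For the converse statement, take $\rho''(u)=(1+|u|)^{-b}$ in Corollary 4.1, with $b$ close enough to $1$. ∎

### 5.4 Proof of Theorem 3.4

Write $\mathcal H=\mathcal H(L,N,B,F,S)$. By (2.1),
$$\log\mathcal N(\mathcal H,t)\le CN\log^3n\qquad\text{for }n^{-C}\le t\le1.\tag{5.14}$$

**Step 1: Lower bound on the estimation error.** Set $\lambda=N/n$. By (5.3), it suffices to prove the lower bound $c\,\Phi(t,\lambda)$ for every $t\le\min\{c_2,\mathcal K,(M/2)^{1/r}\}$. Take the measures of Lemma 5.1. If $np<1$, then (5.12) with $m=1$ gives the result.

Otherwise, set $m=\min(\lfloor N/3\rfloor,\lfloor np\rfloor)$. Then $np/m\ge1$ and $np\eta^2/m\le5$. Let $x_j=(j/m,0,\dots,0)$ for $0\le j\le m$, and draw i.i.d. observations from
$$P=\frac1m\sum_{j=1}^m\delta_{x_j}\otimes Q_1+\big(1-Q_1(\mathbb R)\big)\delta_{(x_0,z^*)}.$$
This law satisfies (A2), with the constant target $z^*$.

Any values in $[-F,F]$ at these points have a piecewise linear interpolant
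$$x\mapsto b+\sum_{j=0}^{m-1}b_j\big(mx^{(1)}-j\big)_+,\qquad|b|\le F,\quad|b_j|\le4F.$$
It has at most $3m\le S$ nonzero parameters and belongs to $\mathcal H$. Consequently, for every ERM, $\widehat h_n(x_j)$ minimizes $z\mapsto\sum_{i:X_i=x_j}\rho(Y_i-z)$ over $[-F,F]$.

Fix $j\ge1$. The sum $T_j=\sum_{i:X_i=x_j}\rho'(Y_i)$ is almost surely well defined, and $T_j<0$ forces $\widehat h_n(x_j)<0$. We bound the probability of this event from below.

Let $P_0$ be obtained from $P$ by replacing $Q_1$ with $Q_0$ at $x_j$. Under $P_0$, conditionally on the $X_i$ and $|Y_i|$, the variable $T_j$ is a weighted sum of independent fair signs. With probability at least $1-(1-p/m)^n\ge1/2$, one weight equals $\rho'(u)>0$. In that case the sum is symmetric and vanishes with probability at most $1/2$. Hence $P_0^{\otimes n}(T_j<0)\ge1/8$.

Moreover,
$$\int\Big(\frac{dP_0}{dP}\Big)^2dP=1+\frac pm\,\frac{\eta^2}{1-\eta^2}\le1+\frac7n.$$
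The Cauchy–Schwarz inequality gives $P^{\otimes n}(T_j<0)\ge e^{-7}/64$. Summing (5.4) over $j$ yields $\mathbb E\,\mathcal E(\widehat h_n)\ge c\,\Phi(t,\lambda)$.

**Step 2: Lower bound on the approximation error.** Let $m=\lceil N\log^4n\rceil$ and $t=c_2m^{-s/d}/2$. Take the points $x_0,\dots,x_m$ of Section 5.2. By (5.14), $\mathcal H$ has a $t$-net with at most $e^{m/10}$ elements.

Let $\omega$ be uniform on $\{-1,1\}^m$. For a fixed function $g$, Hoeffding's inequality shows that $\omega_jg(x_j)\le0$ for at least $m/4$ indices, except with probability at most $e^{-m/8}$. By a union bound over the net, there is $\omega$ such that every $h\in\mathcal H$ satisfies $\omega_jh(x_j)\le t$ for at least $m/4$ indices.

Choose $y_0$ with $\kappa(y_0,t)\ge A(t)w(y_0)/2$, and let $p=c/w(y_0)$. Put mass $p/(2m)$ on each point $(x_j,2t\omega_j\pm y_0)$, $1\le j\le m$, and the remaining mass on $(x_0,0)$. For small $c$, this law satisfies (A2), with a target equal to $2t\omega_j$ at $x_j$. For every $h\in\mathcal H$,
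$$\mathcal E(h)\ge\frac p{2m}\sum_{j=1}^m\kappa\big(y_0,|h(x_j)-2t\omega_j|\big)\ge\frac p8\,\kappa(y_0,t)\ge cA(t).$$
Iterating (5.3) gives $A(t)\ge cA(N^{-s/d})\log^{-C}n$.

**Step 3: The upper bound.** The claim is immediate if $N$ is bounded by a constant or if $\varphi(N/n)\ge\min(1,A(1))$. Otherwise, the approximation result of Section 2.2, together with (5.13) and (5.3), gives $\inf_{\mathcal H}\mathcal E\le CA(N^{-s/d})$. Apply Lemma 5.4 with $m_0\equiv N$, and then Proposition 5.3 with the entropy bound (5.14). ∎

### 5.5 Proof of Corollary 4.1

For a convex Lipschitz loss, $V(t,\lambda)\le Ct\min(1,\sqrt\lambda)$. For the absolute and Huber losses, this order is attained at a fixed $u$ far enough inside the affine part.

For the absolute loss, $A(t)=2t$. Hence $\varepsilon_n\asymp n^{-\min(1/2,s/d)}$, and the rate in Theorem 3.4 is $\sqrt{N/n}+N^{-s/d}$. This gives the first row.

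In the other rows, $A(t)\asymp t^2$. We claim that
$$\Phi(t,\lambda)\asymp t^2\min(1,\lambda/t^2)^\theta.\tag{5.15}$$
For the Huber loss, this follows from the first paragraph. For $\log\cosh$, take $u=\log n$, where $\kappa(u,t)\le Ct^2n^{-2}$. This proves (5.15) up to a power of $\log n$ for all $\lambda\ge1/n$, which is enough.

For the last two rows, by monotonicity in $\lambda$, it suffices to treat $\lambda\le t^2$. Put $T=1+u$. For $u\ge1$, the three terms of (3.1) have the orders
$$\lambda T^b,\quad t\sqrt\lambda\,T^{-r/2},\quad tT^{-r}\qquad\text{if }\rho''\asymp T^{-b},$$
$$\lambda T^2,\quad t\sqrt\lambda\,T^{1-r/2},\quad tT^{1-r}\qquad\text{for the squared loss}.$$
For $u<1$, these orders remain upper bounds.

The first term increases with $T$ and the second is nonincreasing. They meet at $T_*=(t^2/\lambda)^{1/(r+2b)}$ and $T_*=(t^2/\lambda)^{1/(r+2)}$, respectively, with common value $t^2(\lambda/t^2)^\theta$. Since $\lambda T_*^r\le t^2\le1$, the third term is no smaller there. Taking $T=2T_*$ completes the proof of (5.15).

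It follows that
$$\varepsilon_n\asymp\sup_{0<t\le1}\min\big\{t^2,\ n^{-\theta}t^{2-\theta(2+d/s)}\big\}=n^{-\min\{\theta,\,2s/(2s+d)\}}.$$
The rate in Theorem 3.4 is $(N/n)^\theta+N^{-2s/d}$. Its minimum over $N$ has order $n^{-2s\theta/(2s+d\theta)}$. ∎
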